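\documentclass[conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\xb}{\boldsymbol{x}}
\newcommand{\zb}{\boldsymbol{z}}
\newcommand{\Ab}{\boldsymbol{A}}
\newcommand{\Bb}{\boldsymbol{B}}
\newcommand{\Kb}{\boldsymbol{K}}
\newcommand{\dd}{\,\mathrm{d}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{Def}{Definition}
\newtheorem*{hyp}{Hypotheses (H)}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}

\begin{document}

\title{Exponential Consensus in Scrambling-Persistent Multiagent Systems via a Positivity Argument}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article gives a short and self-contained proof of a theorem of Bonnet-Weill and Sigalotti. It states that the diameter of a first-order multiagent system, with weights in $[0,1]$ and a positive continuous kernel, decays exponentially when the averages of its interaction graphs over time windows of fixed length have uniformly positive scrambling coefficients. The proof applies one positivity estimate twice and adds the results. It yields an explicit rate which, for a given bound on the initial diameter, does not depend on the number of agents. We also prove directly the companion variance estimate for linear balanced systems whose averaged graphs have uniformly positive algebraic connectivity.
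\end{abstract}


\section{Introduction}

Whether agents who keep averaging their states end up agreeing is one of the basic questions in the study of collective behaviour. It goes back at least to DeGroot \cite{DeGroot}, and the works of Jadbabaie, Lin and Morse \cite{JLM} and of Moreau \cite{Moreau} showed that the answer may be positive even if the network is disconnected at every instant. The speed at which such a \textit{consensus} forms is usually measured through the \textit{diameter} or the \textit{variance} of the configuration. The former is controlled by the scrambling coefficient of the interaction graph \cite{Seneta} and the latter by its algebraic connectivity \cite{Fiedler}, as explained in the survey \cite{MT}.

\medskip

We are concerned here with the dynamics
\begin{equation}
\label{eq:System}
\dot x_i(t) = \frac{1}{N} \sum_{k=1}^N a_{ik}(t) \phi(|x_i(t) - x_k(t)|)(x_k(t) - x_i(t)),
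\end{equation}
with measurable weights $a_{ik}(t) \in [0,1]$ and a positive continuous kernel $\phi$. Explicit decay rates for the diameter were obtained in \cite{BPS} when the time averages of the scrambling coefficient are bounded from below. Bonnet-Weill and Sigalotti \cite[Theorem~1]{BS} then proved exponential decay under a much weaker \textit{persistence} condition: the graph is first averaged over a window of length $\tau$, and only this average is required to have a scrambling coefficient at least $\mu > 0$. Their proof shows that the diameter strictly decreases by following the pairs of agents which realise it. This decrease is made uniform through weak-$^\star$ compactness and a rescaling near consensus, so that no rate is obtained.

The closest quantitative results that we know of are due to Ancona, Bentaibi and Rossi. In \cite{ABR24}, they assume that any two agents have a common neighbour on average. They establish the monotonicity of the diameter by Danskin's theorem, build exponential barriers on the real line, and show by contradiction and a case analysis that two agents cannot both stay behind opposite barriers. In \cite{ABR25}, they propagate such barriers along the paths of a graph to quantify Moreau's theorem. Both arguments exploit one neighbour at a time, and lead to rates that vanish as $N \to +\infty$.

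\medskip

The proof given below needs no compactness of signals or trajectories, no differentiation of the diameter and no case analysis. Project the agents on a line, so that their coordinates $y_k$ lie in $[0,D]$ at the start of a window, where $D$ is the current diameter. After multiplication by a suitable exponential, both $y$ and $D-y$ solve a linear system with nonnegative coefficients, and are therefore nondecreasing. This bounds each of them from below in terms of the averaged graph, and the scrambling coefficient appears when the two bounds are added. We thus obtain in Theorem~\ref{thm:Diameter} the full statement of \cite[Theorem~1]{BS}, with the rate
\begin{equation*}
\gamma = \mu \, c_{\phi} \, e^{-C_{\phi} \tau},
\end{equation*}
where $c_{\phi}$ and $C_{\phi}$ are the extreme values of $\phi$ on $[0,R]$ and $R$ bounds the initial diameter. For completeness, Theorem~\ref{thm:Variance} gives an explicit form of \cite[Theorem~2]{BS}, which concerns the variance of linear balanced systems with persistent algebraic connectivity. The symmetric case of that result was treated earlier in \cite{BF}.

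The tools that we use are classical. The exponential change of variables is the uniformisation device for Markov chains \cite{Jensen,vanDijk}. The resulting bound, Proposition~\ref{prop:Positivity}, appears in matrix form in the work of Wu \cite[proof of Theorem~3]{Wu}. There it is derived from an Euler scheme and combined with the Hilbert metric, under the assumption that the accumulated graphs dominate a rooted graph common to all windows. Adding the two bounds is the computation behind the contraction inequality of Markov, Dobrushin and Hajnal for stochastic matrices, see \cite{Seneta}. Freezing the kernel along a trajectory and projecting on a line are standard reductions, used for instance in \cite{ABR24,ABR25}. Our contribution is to show that these devices settle the theorem in a few lines, a priori bounds included, and with a rate free of $N$. We are not aware of an earlier rate with this property under the hypothesis of \cite{BS}.

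\medskip

Section~\ref{sec:Prelim} contains the definitions and the positivity estimate. The diameter is treated in Section~\ref{sec:Diameter}, and the variance in Section~\ref{sec:Variance}.


\section{Preliminaries}
\label{sec:Prelim}

\subsection{Multiagent dynamics and a positivity estimate}

Let $N \geq 2$ and $d \geq 1$, and write $\R_+ := [0,+\infty)$ and $\R_+^* := (0,+\infty)$. A \textit{solution} is a locally absolutely continuous curve $\xb = (x_1,\dots,x_N) : \R_+ \to (\R^d)^N$ which satisfies \eqref{eq:System} almost everywhere. We set $\xb^0 := \xb(0)$, and say that the solution is driven by the signal $\Ab(\cdot) := (a_{ik}(\cdot))_{1 \leq i,k \leq N}$. The following assumptions are in force throughout.

\begin{hyp} \hfill
\begin{enumerate}
\item[$(i)$] Each weight $a_{ik} : \R_+ \to [0,1]$ is Lebesgue measurable.
\item[$(ii)$] The kernel $\phi : \R_+ \to \R_+^*$ is continuous.
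\end{enumerate}
\end{hyp}

In \cite{BS}, the kernel is moreover locally Lipschitz and $a_{ii} = 1$. Neither restriction is needed here. The diameter and the variance of $\xb \in (\R^d)^N$ are
\begin{equation*}
\D(\xb) := \max_{1 \leq i,j \leq N} |x_i - x_j|, \quad \V(\xb) := \frac{1}{N} \sum_{i=1}^N |x_i - \bar{\xb}|^2,
\end{equation*}
where $\bar{\xb} := \frac{1}{N} \sum_{i} x_i$. Inequalities between vectors or matrices are understood entrywise.

To a given solution $\xb(\cdot)$ we attach the coefficients $w_{ik}(s) := \frac{1}{N} a_{ik}(s) \phi(|x_i(s) - x_k(s)|)$ and the linear system in $\R^N$
\begin{equation}
\label{eq:Frozen}
\dot y_i(s) = \sum_{k=1}^N w_{ik}(s) (y_k(s) - y_i(s)).
\end{equation}
Its solutions form a vector space, which contains the constant vector $(1,\dots,1)$ and the projections $(\langle v , x_i(\cdot) \rangle)_{1 \leq i \leq N}$ for all $v \in \R^d$.

\begin{prop}[Positivity estimate]
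\label{prop:Positivity}
Let $\xb(\cdot)$ be a solution of \eqref{eq:System}, and let $t \geq 0$, $h > 0$ and $0 \leq c \leq C$ be such that
\begin{equation}
\label{eq:Bounds}
c \leq \phi(|x_i(s) - x_k(s)|) \leq C
\end{equation}
for all $i,k$ and $s \in [t,t+h]$. Then every solution of \eqref{eq:Frozen} with $y(t) \geq 0$ satisfies, for each $i$,
\begin{equation*}
e^{Ch} y_i(t+h) \geq y_i(t) + \frac{c}{N} \sum_{k=1}^N \bigg( \int_t^{t+h} \! a_{ik}(s) \dd s \bigg) y_k(t).
\end{equation*}
\end{prop}

\begin{proof}
On $[t,t+h]$, the curve $u(s) := e^{C(s-t)} y(s)$ solves
\begin{equation*}
\dot u_i = \sum_{k=1}^N w_{ik} u_k + \bigg( C - \sum_{k=1}^N w_{ik} \bigg) u_i =: (\Bb u)_i.
\end{equation*}
Since $\frac{c}{N} a_{ik} \leq w_{ik} \leq \frac{C}{N}$, the matrix $\Bb(s)$ is bounded and $\Bb(s) \geq \frac{c}{N} \Ab(s) \geq 0$. The Picard iterates
\begin{equation*}
u^0(s) := y(t), \qquad u^{n+1}(s) := y(t) + \int_t^s \Bb(r) u^n(r) \dd r
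\end{equation*}
are thus nonnegative, and so is their limit $u$. It follows that $\dot u = \Bb u \geq 0$, whence $u(s) \geq y(t)$. Therefore $\dot u(s) \geq \frac{c}{N} \Ab(s) y(t)$ almost everywhere, and integrating over $[t,t+h]$ gives the claim.
\end{proof}


\subsection{Interaction graphs and persistence conditions}

We identify a weighted digraph with its adjacency matrix $\Ab \in [0,1]^{N \times N}$, which is called \textit{balanced} if $\sum_k a_{ik} = \sum_k a_{ki}$ for every $i$. The following notions are those used in \cite{BS}.

\begin{Def}[Scrambling coefficient and algebraic connectivity]
The \textnormal{scrambling coefficient} of $\Ab$ is
\begin{equation*}
\eta(\Ab) := \min_{1 \leq i,j \leq N} \frac{1}{N} \sum_{k=1}^N \min \{ a_{ik} , a_{jk} \}.
\end{equation*}
If $\Ab$ is balanced, its \textnormal{algebraic connectivity} $\lambda_2(\Ab)$ is the best constant for which every $\zb \in (\R^d)^N$ satisfies
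\begin{equation}
\label{eq:Lambda}
\frac{1}{2N^2} \sum_{i,k=1}^N a_{ik} |z_i - z_k|^2 \geq \lambda_2(\Ab) \V(\zb).
\end{equation}
\end{Def}

\begin{Def}[Persistent signals]
The averages of a signal $\Ab(\cdot)$ are denoted by
\begin{equation*}
\bar{\Ab}(t,h) := \frac{1}{h} \int_t^{t+h} \Ab(s) \dd s.
\end{equation*}
For $(\tau,\mu) \in \R_+^* \times (0,1]$, we write $\Ab(\cdot) \in \G_{\eta}(\tau,\mu)$ if $\eta(\bar{\Ab}(t,\tau)) \geq \mu$ for every $t \geq 0$. We write $\Ab(\cdot) \in \G_{\lambda_2}(\tau,\mu)$ if $\Ab(s)$ is balanced for almost every $s$ and $\lambda_2(\bar{\Ab}(t,\tau)) \geq \mu$ for every $t \geq 0$.
\end{Def}


\section{Explicit diameter decay for scrambling-persistent signals}
\label{sec:Diameter}

The main result is the following quantitative form of \cite[Theorem~1]{BS}.

\begin{thm}[Diameter decay under scrambling persistence]
\label{thm:Diameter}
Let $(\tau,\mu) \in \R_+^* \times (0,1]$ and let $\Kb^0 \subset (\R^d)^N$ be compact. Set $R := \max_{\Kb^0} \D$ and
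\begin{equation*}
c_{\phi} := \min_{[0,R]} \phi, \quad C_{\phi} := \max_{[0,R]} \phi, \quad \gamma := \mu \, c_{\phi} \, e^{-C_{\phi} \tau} > 0.
\end{equation*}
Then every solution of \eqref{eq:System} with $\xb^0 \in \Kb^0$ and $\Ab(\cdot) \in \G_{\eta}(\tau,\mu)$ satisfies, for all $t \geq 0$,
\begin{equation*}
\D(\xb(t)) \leq \tfrac{3}{2} \, \D(\xb^0) \, e^{-\gamma t}.
\end{equation*}
\end{thm}

The theorem follows from an estimate on a single window, which holds for arbitrary signals.

\begin{lem}[Contraction over one window]
\label{lem:Window}
If a solution of \eqref{eq:System} satisfies \eqref{eq:Bounds} on $[t,t+h]$ with $0 \leq c \leq C$, then
\begin{equation*}
\D(\xb(t+h)) \leq \Big( 1 - c \, h \, e^{-Ch} \, \eta \big( \bar{\Ab}(t,h) \big) \Big) \D(\xb(t)).
\end{equation*}
\end{lem}

\begin{proof}
Put $D := \D(\xb(t))$ and $D' := \D(\xb(t+h))$, and let $\bar a_{ik}$ be the entries of $\bar{\Ab}(t,h)$. Choose indices $i,j$ and a unit vector $v$ such that $D' = \langle v , x_j(t+h) - x_i(t+h) \rangle$, and set
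\begin{equation}
\label{eq:Projection}
y_k(s) := \langle v , x_k(s) \rangle - \min_{1 \leq l \leq N} \langle v , x_l(t) \rangle.
\end{equation}
Both $(y_k)_k$ and $(D - y_k)_k$ solve \eqref{eq:Frozen} and are nonnegative at time $t$. Apply Proposition~\ref{prop:Positivity} to the $i$-th component of the first and to the $j$-th component of the second. Adding the results and dropping the nonnegative terms $y_i(t)$ and $D - y_j(t)$, we get
\begin{align*}
e^{Ch} (D - D') & = e^{Ch} y_i(t+h) + e^{Ch} \big( D - y_j(t+h) \big) \\
& \geq \frac{ch}{N} \sum_{k=1}^N \Big( \bar a_{ik} \, y_k(t) + \bar a_{jk} \big( D - y_k(t) \big) \Big) \\
& \geq \frac{ch}{N} \sum_{k=1}^N \min \{ \bar a_{ik} , \bar a_{jk} \} \, D \\
& \geq c \, h \, \eta \big( \bar{\Ab}(t,h) \big) D. \qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:Diameter}]
By continuity, \eqref{eq:Bounds} holds on any compact interval with $c = 0$ and some finite $C$. Lemma~\ref{lem:Window} thus shows that the diameter is nonincreasing. In particular all mutual distances stay in $[0,R]$, so that \eqref{eq:Bounds} holds at all times with $c = c_{\phi}$ and $C = C_{\phi}$.

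Using the lemma again with these constants and $h = \tau$, we find for every $t \geq 0$ that
\begin{equation*}
\D(\xb(t+\tau)) \leq (1 - \gamma \tau) \D(\xb(t)) \leq e^{-\gamma \tau} \D(\xb(t)).
\end{equation*}
Hence, with $n := \lfloor t/\tau \rfloor$,
\begin{equation}
\label{eq:Iteration}
\begin{aligned}
\D(\xb(t)) \leq \D(\xb(n\tau)) & \leq e^{-\gamma n \tau} \D(\xb^0) \\
& \leq e^{\gamma \tau} e^{-\gamma t} \D(\xb^0).
\end{aligned}
\end{equation}
Finally, $\gamma \tau \leq C_{\phi} \tau e^{-C_{\phi} \tau} \leq 1/e$ and $e^{1/e} < 3/2$.
\end{proof}

\begin{rmk}[Dependence of the rate on $\tau$]
Let $\phi \equiv 1$, so that $\gamma = \mu e^{-\tau}$, and take $a_{ii} \equiv 1$. The constant signal with $a_{ik} = \mu$ for $i \neq k$ belongs to $\G_{\eta}(\tau,\mu)$ and gives $\D(\xb(t)) = e^{-\mu t} \D(\xb^0)$. The rate is therefore asymptotically optimal as $\tau \to 0$.

For large $\tau$, some exponential loss is unavoidable. Take $N = 3$, $d = 1$ and $\xb^0 = (1,1,0)$. On the four successive quarters of each period $[n\tau,(n+1)\tau)$, let the only nonzero off-diagonal weight be $a_{13}$, $a_{12}$, $a_{23}$ and $a_{21}$ respectively, with value $1$. This signal lies in $\G_{\eta}(\tau,1/12)$, and one has $x_1,x_2 \geq x_3 \equiv 0$. Set $q := 1 - e^{-\tau/12}$. If $x_2 \geq r \geq 0$ when a period starts, then $x_1 \geq qr$ after its second quarter and $x_2 \geq q^2 r$ at its end. Thus $\D(\xb(n\tau)) \geq q^{2n}$, and no valid rate can exceed $-\frac{2}{\tau} \log q$, which is equivalent to $\frac{2}{\tau} e^{-\tau/12}$ as $\tau \to +\infty$.
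\end{rmk}


\section{Explicit variance decay for connectivity-persistent signals}
\label{sec:Variance}

Compactness can also be removed from the proof of \cite[Theorem~2]{BS}. The argument below, which is independent of the previous section, compares the trajectory with its value at the start of a window. This idea comes from the theory of persistently excited adaptive systems \cite{SM,Anderson}.

\begin{thm}[Variance decay for linear balanced systems]
\label{thm:Variance}
Let $\phi \equiv 1$ and $(\tau,\mu) \in \R_+^* \times (0,1]$, and set $\gamma := 2\mu/(1+\tau)^2$. Then every solution of \eqref{eq:System} with $\Ab(\cdot) \in \G_{\lambda_2}(\tau,\mu)$ satisfies, for all $t \geq 0$,
\begin{equation*}
\V(\xb(t)) \leq 2 \, \V(\xb^0) \, e^{-\gamma t}.
\end{equation*}
\end{thm}

\begin{proof}
For $\zb \in (\R^d)^N$, write $\| \zb \|^2 := \frac{1}{N} \sum_i |z_i|^2$ and
\begin{equation*}
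\E_s(\zb) := \frac{1}{N^2} \sum_{i,k=1}^N a_{ik}(s) |z_i - z_k|^2 \leq 2 \V(\zb) \leq 2 \| \zb \|^2.
\end{equation*}
As the graphs are balanced, the mean $\bar{\xb}(s)$ is constant, and the identity $2 \langle x_i , x_k - x_i \rangle = |x_k|^2 - |x_i|^2 - |x_i - x_k|^2$ gives $\frac{\mathrm{d}}{\mathrm{d}s} \V(\xb(s)) = - \E_s(\xb(s)) \leq 0$. Fix $t \geq 0$ and set
\begin{equation*}
\Delta := \V(\xb(t)) - \V(\xb(t+\tau)) = \int_t^{t+\tau} \E_s(\xb(s)) \dd s.
\end{equation*}
The Cauchy--Schwarz inequality yields first $\| \dot{\xb}(s) \|^2 \leq \E_s(\xb(s))$, and then $\| \xb(t) - \xb(s) \|^2 \leq (s-t) \Delta$ for $s \in [t,t+\tau]$. We now use \eqref{eq:Lambda} for $\bar{\Ab}(t,\tau)$, followed by Minkowski's inequality for the splitting $\xb(t) = \xb(s) + (\xb(t) - \xb(s))$:
\begin{align*}
\sqrt{2 \mu \tau \V(\xb(t))} & \leq \bigg( \int_t^{t+\tau} \E_s(\xb(t)) \dd s \bigg)^{1/2} \\
& \leq \sqrt{\Delta} + \bigg( \int_t^{t+\tau} 2 (s-t) \Delta \dd s \bigg)^{1/2} \\
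& = (1+\tau) \sqrt{\Delta}.
\end{align*}
This means that $\V(\xb(t+\tau)) \leq (1 - \gamma \tau) \V(\xb(t))$. We conclude as in \eqref{eq:Iteration}, since $\gamma \tau \leq 1/2$ and $e^{1/2} < 2$.
\end{proof}

\begin{rmk}[Nonlinear kernels]
The statement of \cite[Theorem~2]{BS} refers to the nonlinear equation, although the surrounding section deals with the linear one. Exponential decay holds under that reading too, uniformly over $\xb^0 \in \Kb^0$ and $\Ab(\cdot) \in \G_{\lambda_2}(\tau,\mu)$, with constants that are now allowed to depend on $N$.

Indeed, the bounds $c_{\phi},C_{\phi}$ were obtained without any persistence assumption. Let $S$ be a nonempty proper set of indices, and test \eqref{eq:Lambda} with $z_k$ equal to a fixed unit vector on $S$ and to zero elsewhere. Since $\bar{\Ab}(t,\tau)$ is balanced, its entries satisfy
\begin{equation*}
\sum_{i \notin S, \, k \in S} \bar a_{ik} \geq \mu \, |S| \, (N - |S|),
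\end{equation*}
so that one of the summands is at least $\mu$. Set $\delta := e^{-C_{\phi} \tau} \min \{ 1 , c_{\phi} \mu \tau / N \}$. By Proposition~\ref{prop:Positivity}, if a nonnegative solution of \eqref{eq:Frozen} has $m \in \{1,\dots,N-1\}$ components no smaller than $r \geq 0$ at the start of a window, then it has $m+1$ components no smaller than $\delta r$ at its end.

Apply this to \eqref{eq:Projection}, with an arbitrary unit vector $v$ and $r := \max_k y_k(t) \leq \D(\xb(t))$. The same proposition keeps $(r - y_k)_k$ nonnegative, so all the components of $y(t + (N-1)\tau)$ lie in $[\delta^{N-1} r , r]$. Consequently
\begin{equation*}
\D \big( \xb(t + (N-1)\tau) \big) \leq (1 - \delta^{N-1}) \D(\xb(t)).
\end{equation*}
The claim follows by iterating as in \eqref{eq:Iteration}, because $\frac{1}{2N} \D^2 \leq \V \leq \D^2$.
\end{rmk}


\end{document}
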